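# Learning Identifiable Gaussian Bayesian Networks with Hubs: The Markov Blanket Is a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Bayesian networks with equal noise variance can be learned in polynomial time, but the known guarantees need a number of samples that grows with the Markov blanket size $k$, or with a related measure of out-degree. A single hub can make $k$ as large as the number of variables $p$. We determine whether $k$ can be replaced by the in-degree $d$. We give an algorithm that recovers the DAG from $\mathcal O(d\log p)$ samples in time $2^{\mathcal O(d)}p^2\log p$, up to polynomial factors in the variance and signal parameters, whatever the value of $k$. Previous methods that tolerate hubs take time $p^{\mathcal O(d)}$. We then prove that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm succeeds with $p^{1-\epsilon}$ samples. This holds even if all edge weights have magnitude in $[1/2,3/2]$, the in-degree and sparse condition number are at most $p^{\mathcal O(\epsilon)}$, and the causal order is given. Consequently, the optimal exponent of $k$ in the sample complexity is one for polynomial-time algorithms and zero for unrestricted algorithms. If 3-SAT on $m$ variables needs time $2^{m^{\Omega(1)}}$, the gap is exponential: $\mathrm{polylog}(p)$ samples against $p/\mathrm{polylog}(p)$.

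## 1 Introduction

**Motivation.** Learning the directed acyclic graph (DAG) of a Bayesian network is NP-hard in general (Chickering, 1996). Gaussian Bayesian networks (GBNs) with equal noise variance are a standard tractable case. Their DAG is identifiable (Peters and Bühlmann, 2014), and Ghoshal and Honorio (2017) recovered it in polynomial time from $\mathcal O(k^4\log p)$ samples under a faithfulness-type condition. Here $p$ is the number of variables and $k$ is the maximum Markov blanket size.

The number of parameters, however, is governed by the maximum in-degree $d$. A network with a hub, such as a transcription factor that regulates many genes, can have $d=2$ and $k$ of order $p$. Chen et al. (2019) observed that best subset search tolerates hubs, at the price of $p^{\mathcal O(d)}$ time. Later work has improved both approaches without removing this dilemma. It has remained unknown whether the time can be polynomial while the sample size is polynomial in $d$ and $\log p$.

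**Contribution.** We show that this is possible when $d=\mathcal O(\log p)$, and impossible in general unless $\mathsf{NP}=\mathsf{RP}$.

1. Theorem 1 gives an algorithm whose guarantee does not involve $k$, the out-degree, the condition number of the covariance matrix, or faithfulness. It replaces the $p^{\mathcal O(d)}$ cost of subset search by $2^{\mathcal O(d)}p^2$, and it can trade this time for samples. If the edge weights are nonnegative, both resources are polynomial in $d$ (Proposition 1).

2. Theorem 2, our main result, exhibits networks for which $p^{\mathcal O(\epsilon)}$ samples suffice statistically, while recovery from $p^{1-\epsilon}$ samples is NP-hard. The data are i.i.d. draws from a correctly specified equal-variance model, and no average-case conjecture is used. It follows that the linear dependence on $k$ recently achieved by Shin et al. (2026) has the best possible exponent.

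## 2 Related Work

We first review algorithms for equal-variance GBNs, and then lower bounds. Let $\tau$ be one plus the largest sum of squared weights leaving a node. For weights of constant magnitude, $\tau$ is of the order of the maximum out-degree. The table suppresses factors that depend on variances, signal strength and eigenvalues.

| Method | Samples | Time |
|---|---|---|
| Ghoshal and Honorio (2017, 2018) | $k^4\log p$ | polynomial |
| Park et al. (2021), under irrepresentability | $k^2\log p$ | polynomial |
| Daskalakis et al. (2025), Lasso | $\tau^3d^4\log p$ | polynomial |
| Shin et al. (2026) | $\tau d^2\log p$ | polynomial |
| Chen et al. (2019), causal order only | $d^2\log p$ | $p^{\mathcal O(d)}$ |
| Gao et al. (2022) | $d\log (p/d)$ | $p^{\mathcal O(d)}$ |
| Theorem 1 | $d\log p$ | $2^{\mathcal O(d)}p^2\log p$ |

Gao et al. (2022) bound the condition number of the whole covariance matrix. This bounds $\tau$ (Daskalakis et al., 2025) and so excludes strong hubs. Chen et al. (2019) need eigenvalue bounds only for small principal submatrices. Gao et al. (2023) sharpen subset search for structural equation models, at a similar computational cost.

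The closest algorithm to ours is that of Shin et al. (2026). They also estimate total effects from regression residuals and scan the causal order backwards. They recover a direct effect by subtracting the effects transmitted through the children of a node, which introduces $\tau$. We use at most $2d$ other residuals per test. The determinant argument that bounds our search adapts the elliptical potential method from linear bandits (see Abbasi-Yadkori et al., 2011).

Daskalakis et al. (2025) prove an information-theoretic lower bound of order $\tau\log p$ over a class with no bound on the variances or on the margin defined below. They also suggest, by analogy with sparse regression, that efficient recovery from $o(p)$ samples is unlikely in general. Theorem 2 proves this up to a factor $p^\epsilon$. Computational lower bounds for sparse regression include Zhang et al. (2014), Kelner et al. (2024), Gupte et al. (2024) and Lin et al. (2026). Those results do not require the design to be a fully observed, sparse, equal-variance network with bounded weights. Meeting that requirement is the main task of our reduction, whose error-cancelling chain is modelled on the feedback code of Schalkwijk and Kailath (1966).

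The reduction starts from a hard linear system (Lemma 4). That lemma follows the locally dense codes of Dumer et al. (2003) and the tensor and rank arguments of Austrin and Khot (2014) and Bhattiprolu et al. (2025). Kudria and Luo (2026) use higher-order tensors in this way to prove hardness under uniqueness promises. We need a numerically stable version over the reals, which we prove in full.

## 3 Preliminaries

We write $[p]=\{1,\dots,p\}$, with $p\ge2$. The submatrix of $M$ with rows $F$ and columns $J$ is $M_{F,J}$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The letter $C$ denotes a sufficiently large constant.

An equal-variance GBN is a linear structural equation model
$$X_i=\sum_{j\in\pi(i)}B_{i,j}X_j+N_i,\qquad i\in[p],$$
where $\pi(i)=\{j:B_{i,j}\ne0\}$ are the parent sets of a DAG and the $N_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The Markov blanket of a node consists of its parents, its children and their other parents.

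The matrix of *total effects* is $A=(I-B)^{-1}$. Its entry $A_{i,j}$ sums the products of the weights along all directed paths from $j$ to $i$. We have $X=AN$, and the covariance matrix is $\Sigma=\sigma^2AA^T$.

The learner receives $n$ i.i.d. samples and must output the DAG. The vector $\mathbf x_i\in\mathbb R^n$ holds the samples of $X_i$.

### 3.1 Assumptions

**Assumption 1 (Sparsity and signal).** Every node has at most $d\ge1$ parents, and every edge weight has magnitude at least $\beta\in(0,1]$.

**Assumption 2 (Variance).** For all $i$ and $S\subseteq\pi(i)$, we have $\mathrm{Var}(N_i+\sum_{j\in S}B_{i,j}X_j)\le R\sigma^2$.

In particular $R\ge1$ and $\Sigma_{i,i}\le R\sigma^2$.

**Assumption 3 (Margin).** For some $\Delta\in(0,\beta^2]$, every node $i$, and every set $S\ne\pi(i)$ of non-descendants of $i$ with $i\notin S$ and $|S|\le|\pi(i)|$,
$$\mathrm{Var}(X_i\mid X_S)\ge(1+\Delta)\sigma^2 .$$

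The margin is the quantity on which best subset search relies. It is always positive, and it is polynomially large under the usual sparse eigenvalue condition.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) Assumption 2 implies Assumption 3 with $\Delta=\beta^2R^{-2d}$.*

*(b) If all principal submatrices of $\Sigma/\sigma^2$ of order at most $2d$ have their eigenvalues in $[1/\Lambda,\Lambda]$, then Assumptions 2 and 3 hold with $R=\Lambda^3$ and $\Delta=\beta^2/\Lambda$.*

All proofs are in Appendix A. Our lower bound applies to the following restricted class.

**Definition 1.** For an integer $K\ge2$, the class $\mathcal H_K(p,\Lambda)$ consists of the GBNs on $p$ nodes with $\sigma^2=1$ such that:

- all edge weights have magnitude in $[1/2,3/2]$;
- one terminal node has $d$ parents, where $4\le d\le\Lambda$, and every other node has at most four;
- all principal submatrices of $\Sigma$ of order at most $Kd$ have their eigenvalues in $[1/\Lambda,\Lambda]$.

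## 4 Results

Our algorithm rests on the identity $A=I+BA$, which gives
$$A_{i,l}=\sum_{j\in\pi(i)}B_{i,j}A_{j,l}\qquad(l\ne i).\tag{1}$$
The total effects on a node are thus a $d$-sparse combination of the rows of a unit triangular matrix. We first estimate these effects entrywise, and then solve the resulting noisy sparse system.

### 4.1 Estimating total effects

Let $\prec$ be the topological order that repeatedly takes the smallest-index node whose parents have all been taken. Let $\mathbf r_l$ be the least squares residual of $\mathbf x_l$ on its true parents. Define
$$\widehat A_{i,l}=\frac{\langle\mathbf x_i,\mathbf r_l\rangle}{\|\mathbf r_l\|_2^2}\quad(l\prec i),\qquad \widehat A_{l,l}=1,\qquad \widehat A_{i,l}=0\quad(i\prec l).\tag{2}$$
For $i\notin S$, let $\widehat v(i,S)$ be the residual sum of squares of $\mathbf x_i$ on $(\mathbf x_j)_{j\in S}$, divided by $n-|S|$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\alpha,\Delta,\delta\in(0,1]$. If $n\ge C(R/\alpha^2+d/\Delta^2)\log(p/\delta)$, then with probability at least $1-\delta$:*

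*(a) $|\widehat A_{i,l}-A_{i,l}|\le\alpha$ for all $i,l$;*

*(b) $|\widehat A_{i,l}-\sum_jB_{i,j}\widehat A_{j,l}|\le\alpha$ for all $l\prec i$;*

*(c) $|\widehat v(i,S)/\mathrm{Var}(X_i\mid X_S)-1|\le\Delta/10$ for all $|S|\le d$ and $i\notin S$.*

### 4.2 Listing candidate parent sets

Suppose we know a unit lower triangular matrix $M\in\mathbb R^{p'\times p'}$ and a vector $\widehat a=M^Tb+e$, where $b$ is sparse and $\|e\|_\infty$ is small. Back substitution can amplify $e$ exponentially. The procedure below detects the coordinates at which this happens and tries both answers there.

The set $F$ holds the support found so far, and $J\supseteq F$ holds the coordinates of $\widehat a$ retained for later tests. The parameters are a threshold $W\ge1$ and an integer $0\le r\le d$.

**Procedure Scan$(j,F,J)$**, first called as Scan$(p',\varnothing,\varnothing)$.

1. If $|F|>d$ or $|J\setminus F|>r$, return.
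2. If $j=0$, output $F$ and return.
3. Let $w$ be the minimum-norm solution of $M_{F,J}\,w=M_{F,j}$, with $w=0$ if $F=\varnothing$.
4. If $\|w\|_2\le W$, test whether $|\widehat a_j-w^T\widehat a_J|>\beta/2$. If so, call Scan$(j-1,F\cup\{j\},J\cup\{j\})$. Otherwise call Scan$(j-1,F,J)$.
5. If $\|w\|_2>W$, the step is *ambiguous*. Call both Scan$(j-1,F\cup\{j\},J\cup\{j\})$ and Scan$(j-1,F,J\cup\{j\})$.

The system in line 3 is solvable because $M_{F,F}$ is unit triangular.

**Lemma 3.** *For each $j$, at most $\binom{d+r}{r}$ calls pass line 1. Suppose that $b$ is $d$-sparse, its nonzero entries have magnitude at least $\beta$, and $\|e\|_\infty\le\beta/(6W\sqrt d)$. Then the support of $b$ is output in either of the following cases:*

*(a) no step is ambiguous;*

*(b) $W^{2(r+1)}\ge(4R)^d$, and every row of $M$, restricted to any set of at most $2d+1$ columns, has squared norm at most $4R$.*

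### 4.3 Our algorithm

**Algorithm 1.** *Input:* the data and $d,\beta,\Delta,r,W$.

1. Set $\widehat\sigma^2=\min_i\widehat v(i,\varnothing)$. Say that $S$ is *accepted* for $i$ if $\widehat v(i,S)\le(1+\Delta/2)\widehat\sigma^2$.
2. Mark all nodes as unplaced, and give each the candidate list $\{\varnothing\}$.
3. Repeat $p$ times:
   - Place the smallest-index unplaced node $l$ that has an accepted candidate, failing if there is none. Let $\widehat\pi(l)$ be an accepted candidate of minimum size.
   - Regress $\mathbf x_l$ on $\widehat\pi(l)$, and use the residual to compute column $l$ of $\widehat A$ as in (2).
   - For each unplaced $i$ with $|\widehat A_{i,l}|>\beta/2$, run Scan with $M=\widehat A_{T,T}$ and $\widehat a=(\widehat A_{i,j})_{j\in T}$, where $T$ lists the placed nodes in order. Add the outputs to the list of $i$.
4. Return the DAG with parent sets $\widehat\pi(1),\dots,\widehat\pi(p)$.

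**Theorem 1.** *Let Assumptions 1–3 hold. Choose any integer $0\le r\le d$, and set $W^2=(4R)^{d/(r+1)}$. If*
$$n\ge C\left(\frac{R\,(4R)^{d/(r+1)}}{\beta^2}+\frac1{\Delta^2}\right)d\log\frac p\delta,$$
*then, with probability at least $1-\delta$, Algorithm 1 returns the true DAG using*
$$\mathcal O\left(np^2+\binom{d+r}{r}\frac{Rd^3}{\beta^2}\,p^2\right)$$
*arithmetic operations.*

**Remark 1.** With $r=d-1$, the sample size is $\mathcal O((R^2/\beta^2+\Delta^{-2})\,d\log(p/\delta))$ and the binomial factor is at most $4^d$. This factor is polynomial in $p$ when $d=\mathcal O(\log p)$. With $r=0$, it equals one. By Lemma 1(a), for fixed $d,R,\beta,\delta$, the DAG is recovered from $\mathcal O(\log p)$ samples in time $\mathcal O(p^2\log p)$ with no further assumption.

The exponential dependence on $d$ comes from cancellation between directed paths. Let $\Pi$ be the largest entry of $(I-|B|)^{-1}$, where $|B|$ is the entrywise absolute value. For nonnegative weights, $\Pi\le\sqrt R$.

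**Proposition 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with $r=0$, $W=2(d+1)\Pi$ and $\Delta=\beta^2/(2d\Pi)^2$. If*
$$n\ge C\left(\frac{R\,\Pi^2d^4}{\beta^2}+\frac{\Pi^4d^5}{\beta^4}\right)\log\frac p\delta,$$
*then with probability at least $1-\delta$ it returns the true DAG in $\mathcal O(np^2+Rd^3p^2/\beta^2)$ operations.*

### 4.4 Hiding a linear system in a network

We now use path cancellation to encode a hard problem. The starting point is a linear system whose sparse solution is unique and stable, yet hard to find.

**Lemma 4.** *For each integer $K\ge1$ there are a constant $C_K$ and a randomized polynomial-time algorithm with the following property. Given a 3-CNF formula with at most $m$ variables and clauses ($m\ge2$), it outputs an integer $s\ge 1$, a matrix $H\in[-1,1]^{m_1\times m_2}$ and a vector $h$. The entries are dyadic rationals, and $s,m_1,m_2\le m^{C_K}$. If the formula is satisfiable, then with probability at least $m^{-C_K}$:*

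*(a) $Hx=h$ for a vector $x\in\{0,1\}^{m_2}$ with $s$ ones, from which a satisfying assignment can be read in polynomial time;*

*(b) $\|y\|_\infty\le m^{C_K}\|Hy\|_\infty$ for every $Ks$-sparse $y\in\mathbb R^{m_2}$.*

Fix $K\ge2$. Suppose that $H,h,s,x$ are as in (a), and that
$$\|y\|_\infty\le\kappa\|Hy\|_\infty\quad\text{for every $2Ks$-sparse }y.\tag{3}$$
For an integer $t\ge1$, put
$$P_2=m_2t,\qquad d=(s+1)P_2,\qquad P_1=Kd+1,\qquad q=m_1P_1+m_2P_2+m_2t .$$
Let $\gamma$ be the smallest power of two that is at least $\max\{q,\kappa,16\}$. We build a network with $q$ *core* nodes, many *relay* nodes, and a terminal node $Y$. Every node has its own $\mathcal N(0,1)$ noise.

**Sources.** The core nodes $Z_{e,c}$ ($e\in[m_1]$, $c\in[P_1]$) and $U_{j,c}$ ($j\in[m_2]$, $c\in[P_2]$) have no parents. Define the linear forms
$$T_j=\sum_cU_{j,c}+\sum_{e,c}H_{e,j}Z_{e,c}.$$

**Amplifiers.** Let $E=\sum_{i=1}^{q'}g_iV_i$ be a linear form in $q'\le q$ existing core nodes, with all $|g_i|\le1$. We construct a node equal to $\gamma^lE$ plus noise.

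First form a directed path of $2q'$ new nodes with edge weights $1$. Add edges from $V_i$ to path nodes $2i-1$ and $2i$, with weights $1+g_i/2$ and $-1+g_i/2$. The last path node equals $E$ plus noise of variance $2q'$.

Take $\gamma^{2l}$ separate copies of this path. Use their last nodes as the leaves of a complete four-ary tree, directed towards its root, with all weights $1/2$. A node at height $i$ equals $2^iE$ plus noise of variance $2q'+i$. The root therefore equals $\gamma^lE+\xi$, where $\xi$ depends only on the new noise variables and has variance $2q'+l\log_2\gamma$. The root is a core node, and the other new nodes are relays.

**Digits.** For each $j\in[m_2]$ and successively for $l=1,\dots,t$, use an amplifier to create
$$D_{j,l}=\gamma^l\Big(T_j-\sum_{i<l}\gamma^{-i}D_{j,i}\Big)+\xi_{j,l}.$$
Each digit cancels the error left by the previous ones:
$$D_{j,1}=\gamma T_j+\xi_{j,1},\qquad D_{j,l}=-\gamma\xi_{j,l-1}+\xi_{j,l}\ \ (l\ge2),\qquad\sum_{l=1}^t\gamma^{-l}D_{j,l}=T_j+\gamma^{-t}\xi_{j,t}.\tag{4}$$

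**Terminal node.** Only this node depends on $x$:
$$Y=\sum_j\Big(x_j\sum_cU_{j,c}+\sum_l(1-x_j\gamma^{-l})D_{j,l}\Big)+N_Y .$$
It has $sP_2+m_2t=d$ parents, and its parent set reveals $x$. However, (4) and $Hx=h$ give
$$Y=\widetilde Y-\gamma^{-t}\sum_jx_j\xi_{j,t},\qquad\text{where}\quad\widetilde Y=\sum_{j,l}D_{j,l}-\sum_{e,c}h_eZ_{e,c}+N_Y.\tag{5}$$
The *surrogate network*, in which $\widetilde Y$ replaces $Y$, can be sampled without knowing $x$. It is not a sparse competitor to the true network, because $\widetilde Y$ has more than $Kd$ parents.

**Lemma 5.** *Let $p$ be the number of nodes of this network. Then:*

*(a) $\gamma^{2t}\le p\le\gamma^{2t+3}$;*

*(b) the network belongs to $\mathcal H_K(p,\gamma^{16})$;*

*(c) for $n\le p/\gamma^7$, the laws of $n$ samples from the network and from its surrogate are within total variation distance $1/8$.*

### 4.5 Our lower bound

Say that an algorithm *learns* a class if it outputs the true DAG with probability at least $2/3$ on every member. A polynomial-time learner is a randomized algorithm that runs in time $p^{\mathcal O(1)}$ on data rounded to polynomially many bits.

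**Theorem 2.** *Fix $K\ge2$. The class $\mathcal H_K(p,\Lambda)$ can be learned from $\mathcal O(\Lambda^7\log p)$ samples. However, no polynomial-time algorithm learns it from at most $p/\Lambda$ samples, for all large $p$, in either of the following cases:*

*(a) $\mathsf{NP}\ne\mathsf{RP}$, and $\Lambda=p^\epsilon$ for any fixed $\epsilon\in(0,1)$;*

*(b) for some $c\in(0,1)$, 3-SAT with $m$ variables and clauses has no randomized $2^{\mathcal O(m^c)}$-time algorithm, and $\Lambda=(\log p)^{C}$ for a suitable $C=C(c,K)$.*

*Both lower bounds hold even if the learner is given $d$, a causal order, and the structural equations of all nodes but the last.*

**Corollary 1.** *Unless $\mathsf{NP}=\mathsf{RP}$, for no $\epsilon>0$ is there a polynomial-time algorithm that learns all GBNs satisfying Assumptions 1–3 from*
$$k^{1-\epsilon}\cdot\mathrm{poly}(d,R,1/\beta,1/\Delta,\log p)$$
*samples. This remains true if all edge weights have magnitude in $[1/2,3/2]$.*

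**Remark 2.** The exponent is tight. With $V=\max_i\Sigma_{i,i}/\sigma^2$, Shin et al. (2026) recover an equal-variance DAG in polynomial time, with probability at least $1-1/p$, from
$$\mathcal O\big([d^2V\tau(1+\beta^{-2})+V^2\beta^{-4}]\log p\big)$$
samples. For bounded weights, $\tau=\mathcal O(k)$. Hence $\mathcal O(\Lambda^3k\log p)$ samples suffice in polynomial time on $\mathcal H_K(p,\Lambda)$.

**Concluding remarks.** For equal-variance GBNs with moderate variances and margin, the Markov blanket size is a computational cost and not a statistical one. When the other parameters are polylogarithmic, this cost can be avoided for $d=\mathcal O(\log p)$. Under the hypothesis of Theorem 2(b), it cannot be avoided once $d$ is a sufficiently large power of $\log p$. We do not know the exact transition. Our hard instances have sparse condition number polynomial in $d$, and we leave open whether it can be made constant. The lower bound concerns recovery of the graph, and makes no claim about density estimation.

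## Appendix A Detailed Proofs

Algorithm 1 is invariant under a common rescaling of the data, so we take $\sigma=1$ throughout.

### Proof of Lemma 1

A set $S$ as in Assumption 3 omits some parent $j$ of $i$. Put $Q=S\cup\pi(i)$, so that $|Q|\le2d$. The noise $N_i$ is independent of $X_Q$. In the error of any linear predictor based on $X_S$, the coefficient of $X_j$ is $B_{i,j}$. Hence
$$\mathrm{Var}(X_i\mid X_S)-1\ge\beta^2\,\mathrm{Var}(X_j\mid X_{Q\setminus j})\ge\beta^2\lambda_{\min}(\Sigma_{Q,Q}).\tag{6}$$

For (a), note that $\Sigma_{Q,Q}\succeq A_{Q,Q}A_{Q,Q}^T$ and $\det A_{Q,Q}=1$. Hadamard's inequality then gives
$$\mathrm{Var}(X_j\mid X_{Q\setminus j})=\frac{\det\Sigma_{Q,Q}}{\det\Sigma_{Q\setminus j,Q\setminus j}}\ge R^{-2d}.$$

For (b), the margin follows from (6). The weight vector $b$ of node $i$ satisfies $\|b\|_2^2/\Lambda\le\Sigma_{i,i}-1\le\Lambda-1$. Each variance in Assumption 2 is therefore at most $1+\Lambda\|b\|_2^2\le\Lambda^3$. ∎

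### Proof of Lemma 2

Fix $l$. Let $V$ be a linear form in the noises other than $N_l$, with variance at most $R$. Write $\mathbf v$ and $\mathbf n_l$ for the sample vectors of $V$ and $N_l$. Let $P$ project onto the orthogonal complement of $(\mathbf x_j)_{j\in\pi(l)}$, so that $\mathbf r_l=P\mathbf n_l$.

Given all other noises, $\langle\mathbf v,\mathbf r_l\rangle$ is a centered Gaussian of variance at most $\|\mathbf v\|_2^2$, and $\|\mathbf r_l\|_2^2$ is $\chi^2_{n-|\pi(l)|}$. Since $n\ge4d$, we have $\|\mathbf v\|_2^2\le2nR$ and $\|\mathbf r_l\|_2^2\ge n/2$ except with probability $2e^{-\Omega(n)}$. Consequently,
$$\Pr\left\{\frac{|\langle\mathbf v,\mathbf r_l\rangle|}{\|\mathbf r_l\|_2^2}>\alpha\right\}\le2e^{-n\alpha^2/(16R)}+2e^{-\Omega(n)}.\tag{7}$$

Note that $\langle\mathbf n_l,\mathbf r_l\rangle=\langle\mathbf x_l,\mathbf r_l\rangle=\|\mathbf r_l\|_2^2$. For $l\prec i$, the error in (a) is the ratio in (7) for $V=X_i-A_{i,l}N_l$. For all other pairs it is zero. The error in (b) is the ratio for $V=N_i+\sum_{j\prec l}B_{i,j}X_j$. Neither form involves $N_l$, and both have variance at most $R$. The order $\prec$ is not random, so a union bound over at most $2p^2$ events proves (a) and (b).

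For (c), the ratio has the law of $\chi^2_\nu/\nu$ with $\nu=n-|S|\ge n/2$. It deviates from $1$ by more than $\Delta/10$ with probability at most $2e^{-\nu\Delta^2/800}$. A union bound over the at most $2p^{d+1}$ pairs $(i,S)$ finishes the proof. ∎

### Proof of Lemma 3

Label a call by its sequence of choices at ambiguous steps, writing "yes" when the coordinate was added to $F$ and "no" otherwise. For fixed $j$, the labels form a prefix-free set. Those passing line 1 contain at most $d$ yeses and $r$ noes. They extend to distinct words with exactly $d$ yeses and $r$ noes, which proves the count.

Now follow the branch that answers every ambiguous step according to the support of $b$. We claim that it maintains $F=\{i>j:b_i\ne0\}$. Given this invariant, triangularity yields
$$\widehat a_J=M_{F,J}^Tb_F+e_J,\qquad\widehat a_j=b_j+M_{F,j}^Tb_F+e_j.$$
Thus $\widehat a_j-w^T\widehat a_J=b_j+e_j-w^Te_J$. At an unambiguous step, $|J|\le2d$, so the error is at most $(1+W\sqrt{2d})\|e\|_\infty<\beta/2$. The test is therefore correct and the invariant persists. This proves (a).

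For (b), we must show that this branch never has $|J\setminus F|=r+1$. Consider
$$\Phi=\det(M_{F,J}M_{F,J}^T),$$
which initially equals $1$.

- Suppose $j$ joins both sets. The new row vanishes on the old columns and equals $1$ on column $j$. Every old maximal minor then reappears, up to sign, as a new one. By the Cauchy–Binet formula, $\Phi$ does not decrease.
- Suppose $j$ joins only $J$. By the matrix determinant lemma, $\Phi$ is multiplied by
$$1+M_{F,j}^T(M_{F,J}M_{F,J}^T)^{-1}M_{F,j}=1+\|w\|_2^2>W^2.$$

Immediately after $r+1$ steps of the second kind, we would have $\Phi>W^{2(r+1)}\ge(4R)^d$ and $|J|\le2d+1$. But Hadamard's inequality gives $\Phi\le(4R)^{|F|}\le(4R)^d$, a contradiction. ∎

### Proof of Theorem 1

Work on the event of Lemma 2 with $\alpha=\beta/(6W\sqrt d)$. Since $\min_i\Sigma_{i,i}=1$, we have $|\widehat\sigma^2-1|\le\Delta/10$. For $\Delta\le1$,
$$1+\tfrac\Delta{10}\le(1+\tfrac\Delta2)(1-\tfrac\Delta{10}),\qquad(1+\Delta)(1-\tfrac\Delta{10})>(1+\tfrac\Delta2)(1+\tfrac\Delta{10}).$$
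So a candidate with conditional variance $1$ is accepted, and one with conditional variance at least $1+\Delta$ is not.

We show by induction that the placed nodes $T$ form an initial segment of $\prec$ and have their correct parent sets. Under this hypothesis, the computed columns of $\widehat A$ agree with (2). Let $i$ be an unplaced node.

Suppose first that $\pi(i)\not\subseteq T$. The last parent $j$ of $i$ is unplaced, and $A_{i,j}=B_{i,j}$ by (1). Since $X_T$ involves neither $N_i$ nor $N_j$, we get $\mathrm{Var}(X_i\mid X_T)\ge1+\beta^2\ge1+\Delta$. Every candidate is a subset of $T$, so none is accepted.

Suppose next that $\pi(i)\subseteq T$. If $\pi(i)$ is empty, it is on the list of $i$. Otherwise consider the round in which the last parent $l$ was placed. Then $|\widehat A_{i,l}|\ge\beta-\alpha>\beta/2$, so Scan was run for $i$. By Lemma 2(b), its input was $\widehat a=M^Tb+e$, where $b$ holds the weights of $i$ and $\|e\|_\infty\le\alpha$. By Lemma 2(a), a row of $M$ restricted to at most $2d+1$ columns has norm at most $\sqrt R+\alpha\sqrt{3d}\le2\sqrt R$. Lemma 3(b) shows that $\pi(i)$ was listed.

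In this second case $\pi(i)$ is accepted. All nodes in $T$ are non-descendants of $i$, so by Assumption 3 it is the unique accepted candidate of minimum size. The algorithm therefore places the next node of $\prec$ with its correct parents. The operation count is in Appendix B.1. ∎

### Proof of Proposition 1

For a node set $Q$ and distinct $i,j\in Q$, let $B^Q_{i,j}$ sum the weights of the paths from $j$ to $i$ with no interior node in $Q$. Set $B^Q_{i,i}=0$. Splitting each path at its visits to $Q$ gives $A_{Q,Q}=(I-B^Q)^{-1}$. The entries of $I-B^Q$ have magnitude at most $\Pi$, so
$$\|A_{Q,Q}^{-1}\|_2\le|Q|\,\Pi.$$
Together with (6) and $\Sigma_{Q,Q}\succeq A_{Q,Q}A_{Q,Q}^T$, this proves Assumption 3 for the stated $\Delta$.

Apply Lemma 2 with $\alpha=\beta/(12(d+1)^2\Pi)\le\beta/(6W\sqrt d)$. For $|Q|\le d+1$, the least singular value of $\widehat A_{Q,Q}$ is at least
$$\frac1{(d+1)\Pi}-(d+1)\alpha\ge\frac1W .$$
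Until an ambiguous step occurs, $J=F$. For $Q=\{j\}\cup F$, the vector $(1,-w)$ is then the first column of $\widehat A_{Q,Q}^{-1}$, so $\|w\|_2\le W$. Hence no step is ambiguous, and the proof of Theorem 1 applies with Lemma 3(a). ∎

### Proof of Lemma 4

Define the constants
$$r_0=8K,\qquad\ell=r_0+3,\qquad\theta=\frac1{2\ell},\qquad a=2\ell(2r_0+5).$$
They satisfy $(1-\theta)^{\ell-1}\ge1/2$ and $(1-\theta)(a+2+2r_0)\le a-3$. By padding, assume that there are exactly $m$ variables, where $m$ is a multiple of $2\ell$ and is large in terms of $K$. Put
$$u=(1-\theta)m,\qquad Q=m^a,\qquad L_0=m(2mQ)^a,\qquad L=2mL_0\le Q^{a+2}.$$
Identify $[L]$ with $[m]\times\{0,1\}\times[L_0]$. Let $G\in\mathbb Z^{am\times L}$ have independent entries, each the difference of two independent uniform elements of $[Q]$.

We use the following fact twice. Every subspace of $\mathbb R^L$ has a basis matrix with entries in $[-1,1]$ in which some set of rows forms the identity. To obtain it, take any basis, choose a square submatrix of maximal absolute determinant, and multiply by its inverse. Cramer's rule gives the bound. We call this a *normalized basis*.

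**Step 1: Sparse subspaces are not contracted.** With probability $1-o(1)$, the following holds for both $r'=1$ and $r'=r_0$.

> **(G)** There is no $r'$-dimensional subspace, supported on at most $r'u$ coordinates, on which $\|Gv\|_2\le\|v\|_2$.

Suppose there is such a subspace. Round a normalized basis to the nearest multiples of $1/Q$, obtaining $M'$. Zero rows and the identity submatrix are preserved. All entries of $GM'$ have magnitude at most $\sqrt{r'u}+r'u\le2r'u$. The number of possible matrices $M'$ is at most
$$L^{r'u}(2Q+1)^{r'\cdot r'u}\le Q^{(a+2+2r_0)r'u}\le Q^{(a-3)r'm}.$$

Fix $M'$, and condition on all columns of $G$ except the $r'$ columns corresponding to its identity rows. The $amr'$ entries of $GM'$ are now independent. Each has magnitude at most $2r'u$ with probability at most $(4r'u+1)/Q\le m^2/Q=Q^{-(a-2)/a}$. A union bound gives failure probability at most $Q^{-r'm}$.

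**Step 2: An assignment has an encoding in the kernel.** Fix a satisfying assignment $b\in\{0,1\}^m$. Let $\mathcal Z$ count the tuples $c\in[L_0]^m$ for which the columns $(i,b_i,c_i)$, $i\in[m]$, of $G$ sum to zero.

The characteristic function $\psi$ of an entry of $G$ is nonnegative. By Fourier inversion, the most likely value of a sum of $j$ entries is zero, and its probability is $\rho_j=\frac1{2\pi}\int_{-\pi}^{\pi}\psi^j$. Thus $\rho_m\ge1/(2mQ)$. Jensen's inequality gives $\rho_j\le\rho_m^{j/m}$ for $j\le m$.

With $\lambda=L_0\rho_m^a\ge m$, we have $\mathbb E\mathcal Z=\lambda^m$. Given the columns of one tuple, another tuple differing from it in $j$ places sums to zero with probability at most $\rho_j^{am}\le\rho_m^{aj}$. Hence
$$\mathbb E\mathcal Z^2\le\lambda^m\sum_{j=0}^m\binom mjL_0^j\rho_m^{aj}=\lambda^m(1+\lambda)^m .$$
It follows that $\Pr\{\mathcal Z>0\}\ge(1+1/\lambda)^{-m}\ge1/e$.

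**Step 3: The linear system.** Let $\mathcal F$ consist of the following integer polynomials in $z=(z_j)_{j\in[L]}$:

- $\sum_{b,c}z_{i,b,c}-1$, for each $i\in[m]$;
- the entries of $Gz$;
- for each clause, the product of degree at most three that indicates its violation, with variable $i$ represented by $\sum_cz_{i,1,c}$;
- $\sum_j\omega_jz_j-\omega_0$, with independent uniform $\omega_j\in[2L]$ and $\omega_0\in[2Lm]$.

The isolation lemma (Mulmuley et al., 1987) states that, under these weights $\omega_j$, any nonempty family of subsets of $[L]$ has a unique minimum-weight member with probability at least $1/2$. Apply it to the Boolean zeros of the first three groups. Their minimum weight equals $\omega_0$ with probability $1/(2Lm)$. So, with probability at least $1/(12Lm)$, property (G) holds and $\mathcal F$ has exactly one common zero $z^*\in\{0,1\}^L$. Assume this event from now on.

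Introduce an unknown $y_\nu$ for each word $\nu$ over $[L]$ of length $0,\dots,\ell$, and write $z^\nu$ for the corresponding monomial. Write each $f\in\mathcal F$ as $\sum_\mu f_\mu z^\mu$, over words of length at most $\deg f$. Impose the equations

- $y_\varnothing=1$;
- $y_\nu-y_{\nu'}=0$ whenever $\nu$ and $\nu'$ have the same set of letters;
- $\sum_\mu f_\mu y_{\mu\nu}=0$ for all $f\in\mathcal F$ and $|\nu|\le\ell-\deg f$.

The dimensions and coefficients are at most $m^{\mathcal O(1)}$, with constants depending only on $K$. Dividing by a power of two of polynomial size gives a system $Hy=h$ with entries in $[-1,1]$.

The vector $x_\nu=(z^*)^\nu$ is a Boolean solution with $s=\sum_{i=0}^\ell m^i\le2m^\ell$ ones. Its coordinates at words of length one give $z^*$, and hence a satisfying assignment. This proves (a).

**Step 4: A sparse approximate kernel vector has approximately low rank.** Let $y$ be $Ks$-sparse, and put $\eta=\|Hy\|_\infty$. Call a number *small* if its magnitude is at most $m^{\mathcal O(1)}\eta$, and an array small if all its entries are. The exponent will increase only a bounded number of times. We must show that $y$ is small.

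Replace each $y_\nu$ by a common value of least magnitude among the words with the same letters. This is a small change that does not enlarge the support, and $Hy$ remains small. Now $\mathcal L(z^\nu)=y_\nu$ defines a linear functional on polynomials of degree at most $\ell$. Its value depends only on the function that the polynomial induces on $\{0,1\}^L$.

We first prove a claim by induction on $i<\ell$.

> If a tensor in $\mathbb R^{[L]^i}$ has at most $u^i$ nonzero entries, and applying $G$ along any one mode gives a small tensor, then the tensor is small.

For $i=1$, this is (G) with $r'=1$. For $i>1$, slice the tensor by its first index. Slices with at most $u^{i-1}$ nonzero entries are small by induction, and at most $u$ other slices exist. Each fiber along the first mode is therefore a $u$-sparse vector plus a small vector. Its image under $G$ is small, so (G) shows that the fiber is small. This proves the claim.

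Consider now the symmetric tensor $(y_\nu)_{|\nu|=\ell}$. Applying $G$ along any mode gives a small tensor. Let $S$ index its slices with more than $u^{\ell-1}$ nonzero entries. The other slices are small by the claim, and
$$|S|\le2Km^\ell/u^{\ell-1}\le4Km\le r_0u.$$
Let $\mathcal V\subseteq\mathbb R^S\subseteq\mathbb R^L$ be spanned by the eigenvectors of $(G^TG)_{S,S}$ with eigenvalue at most $1$. By (G), $\dim\mathcal V<r_0$. Every fiber is small outside $S$ and has a small image under $G$, so it is at a small distance from $\mathcal V$.

Choose a normalized basis $M$ of $\mathcal V$, with identity rows $I$ (empty if $\mathcal V=0$). Every $v\in\mathcal V$ satisfies $v=Mv_I$. Therefore
$$\mathcal L\big((z_j-(Mz_I)_j)\,z^\nu\big)\ \text{ is small}\tag{8}$$
for all $j\in[L]$ and $|\nu|=\ell-1$. Repeating letters extends (8) to $1\le|\nu|\le\ell-1$. It also holds for the empty word: sum over the one-letter words $\nu=(1,b,c)$, and use the equations for $\sum_{b,c}z_{1,b,c}-1$.

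**Step 5: Low rank forces smallness.** For $\zeta\in\{0,1\}^I$, let $\chi_\zeta(z_I)$ be the multilinear indicator of $z_I=\zeta$, and put $\mu_\zeta=\mathcal L(\chi_\zeta)$. Let $g$ be any polynomial of degree at most $\ell$ whose coefficients have magnitude at most $m^{\mathcal O(1)}$. Using (8), replace the factors $z_j$ of each monomial by $(Mz_I)_j$, one at a time. The result depends only on $z_I$, so
$$\mathcal L(g)-\sum_\zeta\mu_\zeta\,g(M\zeta)\ \text{ is small.}\tag{9}$$

Let $\mathcal F^+=\mathcal F\cup\{z_j^2-z_j:j\in[L]\}$. For $f\in\mathcal F^+$, the polynomial $g=f\chi_\zeta$ has degree at most $\ell$, and $\mathcal L(g)$ is small. Since $(M\zeta')_I=\zeta'$ for every $\zeta'$, (9) shows that $\mu_\zeta f(M\zeta)$ is small.

Suppose $\zeta\ne z_I^*$. Let $\widehat z$ be a coordinatewise nearest Boolean vector to $M\zeta$, and let $\varepsilon_0=\|M\zeta-\widehat z\|_\infty$. Since $\widehat z_I=\zeta$, we have $\widehat z\ne z^*$, so $|f(\widehat z)|\ge1$ for some $f\in\mathcal F$. The entries of $M\zeta$ are bounded by $r_0$, and hence $|f(M\zeta)|\ge1-m^{\mathcal O(1)}\varepsilon_0$. Also, some $z_j^2-z_j$ has magnitude at least $\varepsilon_0/2$ at $M\zeta$. Whatever the value of $\varepsilon_0$, some member of $\mathcal F^+$ has magnitude at least $m^{-\mathcal O(1)}$ at $M\zeta$. Thus $\mu_\zeta$ is small.

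Finally, $\sum_\zeta\mu_\zeta=y_\varnothing$ is small, because up to scaling it is an entry of $Hy$. So the remaining weight $\mu_{z_I^*}$ is small too. Applying (9) to each monomial shows that $y$ is small, which proves (b). ∎

### Proof of Lemma 5

We use throughout that $Kd$, $t$, $s$ and $m_2+1$ are at most $q\le\gamma$, and that $\gamma\ge16$. The variables $Z_{e,c}$, $U_{j,c}$ and $\xi_{j,l}$ are mutually independent, and
$$1\le\mathrm{Var}(\xi_{j,l})\le2\gamma+\gamma\log_2\gamma\le\gamma^2.$$

**(a)** An amplifier with $l=t$ has $\gamma^{2t}$ leaves. There are at most $q$ amplifiers, each with at most $(2q+1)\gamma^{2t}$ nodes. Hence $\gamma^{2t}\le p\le q+1+q(2q+1)\gamma^{2t}\le\gamma^{2t+3}$.

**(b)** The weights and in-degrees are as required by construction.

We first bound the variances. We have $\mathrm{Var}(T_j)\le\gamma$. By (4), every digit has variance at most $\gamma^4+\gamma^2$. So does every tree node, since the variance increases with height. In particular, core nodes have standard deviation at most $2\gamma^2$.

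Each path node, and also $Y$, is a combination of at most $q$ core nodes with coefficients of magnitude at most $3/2$, plus noise of variance at most $2q$. Thus every node has standard deviation at most $4\gamma^3$. By the trace bound, principal submatrices of order at most $Kd$ have largest eigenvalue at most $16\gamma^7\le\gamma^{16}$.

For the least eigenvalue, let $v$ be a $Kd$-sparse vector indexed by the nodes, and let $\eta^2=\mathrm{Var}(v^TX)=\|A^Tv\|_2^2$. We have $v=(I-B)^T(A^Tv)$. Each relay has one child, joined by an edge of weight at most $1$, and $Y$ has none. So the entries of $v$ at these nodes have magnitude at most $2\eta$.

Let $v'$ be the restriction of $v$ to the core. The standard deviation $\eta'$ of $v'^TX$ satisfies
$$\eta'\le\eta+\gamma\cdot2\eta\cdot4\gamma^3\le\gamma^5\eta.$$
Put $y_j=\gamma\,v(D_{j,1})$. Use (4) to expand $v'^TX$ in the independent variables $Z$, $U$ and $\xi$. These have variance at least $1$, so each coefficient has magnitude at most $\eta'$:
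$$|v(Z_{e,c})+(Hy)_e|\le\eta',\qquad|v(U_{j,c})+y_j|\le\eta',\qquad|v(D_{j,l})-\gamma v(D_{j,l+1})|\le\eta'\ \ (l<t).\tag{10}$$

Since $P_1>Kd$, for each $e$ some $v(Z_{e,c})$ vanishes. Thus $\|Hy\|_\infty\le\eta'$.

Let $J=\{j:|y_j|>\eta'\}$. For $j\in J$, all $P_2$ entries $v(U_{j,c})$ are nonzero, so $|J|\le Kd/P_2\le2Ks$. Let $y'$ agree with $y$ on $J$ and vanish elsewhere. Then $\|Hy'\|_\infty\le(1+m_2)\eta'\le\gamma\eta'$, and (3) gives $\|y\|_\infty\le\gamma^2\eta'$.

Returning to (10), we obtain $|v(Z_{e,c})|\le2\eta'$ and $|v(U_{j,c})|\le2\gamma^2\eta'$. Induction on $l$ gives $|v(D_{j,l})|\le\gamma\eta'$. Altogether $\|v\|_\infty\le2\gamma^7\eta$, and so
$$\|v\|_2^2\le4\gamma^{15}\eta^2\le\gamma^{16}\,v^T\Sigma v.$$

**(c)** The two networks have the same law on all nodes but the last. Given these nodes, $Y$ and $\widetilde Y$ are Gaussian with unit variance. By (5), their conditional means differ by $\gamma^{-t}\sum_jx_j\xi_{j,t}$. The Kullback–Leibler divergence for $n$ samples is therefore at most
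$$\frac n2\,\gamma^{-2t}s\gamma^2\le\frac n2\,\gamma^{3-2t}.$$
By (a), $n\le\gamma^{2t-4}$, so this is at most $1/(2\gamma)\le1/32$. Pinsker's inequality gives the claim. ∎

### Proof of Theorem 2

By Lemma 1(b), every member of the class satisfies Assumptions 1–3 with $\beta=1/2$, $R=\Lambda^3$ and $\Delta=1/(4\Lambda)$. Its in-degree is at most $\lfloor\Lambda\rfloor$. Theorem 1 with this in-degree bound and $r=\lfloor\Lambda\rfloor-1$ gives the upper bound.

Suppose that a polynomial-time learner exists. Given a formula of size $m$, apply Lemma 4 with $2K$ in place of $K$, and set $\kappa=m^{C_{2K}}$. Build the surrogate network of Section 4.4, with $t$ chosen below so that $\gamma^{16}\le\Lambda$.

Draw $\lfloor p/\Lambda\rfloor$ surrogate samples and run the learner, stopping it at its time bound. The side information in the theorem does not depend on $x$, so it can be supplied. Set $\widehat x_j=1$ exactly when $U_{j,1}$ is reported as a parent of the last node. Read an assignment from $\widehat x$, and accept only if it satisfies the formula.

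An unsatisfiable formula is never accepted. For a satisfiable formula, the event of Lemma 4 has probability at least $m^{-C_{2K}}$. On this event, Lemma 5 shows that the true network belongs to $\mathcal H_K(p,\Lambda)$, and that the samples supplied are within distance $1/8$ of its samples. Hence $\widehat x=x$ with probability at least $2/3-1/8-o(1)\ge1/2$, where the $o(1)$ accounts for finite precision (Appendix B.2). Repeating $\mathcal O(m^{C_{2K}})$ times decides 3-SAT with one-sided error in time polynomial in $m$ and $p$.

For (a), take $t=\lceil8/\epsilon\rceil$. Lemma 5(a) gives $\gamma^{16}\le p^{8/t}\le p^\epsilon$ and $p=m^{\mathcal O(1)}$. Thus $\mathsf{NP}=\mathsf{RP}$.

For (b), take $t=\lceil m^{c/2}\rceil$. Then $\gamma\le m^{C_1}$ for a constant $C_1$ depending only on $K$, and
$$m^{c/2}\le\log p=\mathcal O(m^{c/2}\log m).$$
Thus $\gamma^{16}\le(\log p)^{32C_1/c}$, and we may take $C=32C_1/c$. The resulting algorithm runs in time $2^{\mathcal O(m^{c/2}\log m)}$, contrary to the hypothesis. ∎

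### Proof of Corollary 1

On $\mathcal H_2(p,p^{\epsilon'})$ we have $k\le p$. By Lemma 1(b), the parameters $d$, $R$, $1/\beta$ and $1/\Delta$ are all $\mathcal O(p^{3\epsilon'})$. For sufficiently small $\epsilon'>0$ and large $p$, the proposed sample size is at most $p^{1-\epsilon'}$. This contradicts Theorem 2(a). ∎

## Appendix B Discussion

### B.1 Computational Complexity

The Gram matrix of the data and all columns of $\widehat A$ take $\mathcal O(np^2+pd^3)$ operations. On the event of Lemma 2, with $\alpha\le\beta/4$, the condition $|\widehat A_{i,l}|>\beta/2$ implies $|A_{i,l}|>\beta/4$. Since $\sum_lA_{i,l}^2\le R$, Scan is run at most $16R/\beta^2$ times for each node $i$.

By Lemma 3, one run makes $\mathcal O(p\binom{d+r}{r})$ calls. Each call takes $\mathcal O(d^3)$ operations, as does computing the score of an output set from the Gram matrix. It suffices to store one smallest accepted candidate per node. Summing over the nodes gives the bounds in Theorem 1 and Proposition 1.

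### B.2 Finite Precision

Rounding cannot increase the distance in Lemma 5(c), so the reduction only needs to sample the rounded surrogate data. All surrogate weights are dyadic rationals with polynomially many bits, and all total effects have magnitude at most $2^{\mathrm{poly}(p)}$. Generating the Gaussian noises to polynomially many bits therefore determines every variable to any prescribed accuracy $2^{-\mathrm{poly}(p)}$, except with exponentially small probability.

Each variable is Gaussian with variance at least one. The chance that it lies within this accuracy of a rounding boundary can thus be made exponentially small. Hence the rounded data can be sampled in polynomial time with total variation error $o(1)$.
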